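# THE OBSERVATION COMPLEXITY OF NON-CONVEX ONLINE SGD WITH DEPENDENT DATA: OPTIMAL SAMPLING AND MATCHING LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal dependence reduces what each observation of a data stream tells an optimizer. We determine this cost for non-convex objectives under local gradient domination, when the data are ϕ-mixing and the gradient noise has a $p$-th moment controlled by the loss. For every $p>2$ and every decay profile of the mixing coefficients, we prove an upper bound for the last iterate of stochastic gradient descent (SGD) and a matching lower bound for all randomized online first-order algorithms. The optimal method combines a constant step size with subsampled mini-batches. It is simultaneously optimal in observations, gradient evaluations, and updates, and it improves the known guarantees for this model by polynomial factors. For $p=2$, the bounds match under geometric and non-critical polynomial mixing, and differ by one logarithm at the critical rate. With Lipschitz sample gradients, single-sample SGD attains the same observation bound without gaps or batches.

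## 1 INTRODUCTION

Our problem is to minimize $F(\theta)=\mathbb E_{\xi\sim\pi}[f(\theta;\xi)]\ge 0$ over $\theta\in\mathbb R^d$, using one stationary stream $\xi_1,\xi_2,\dots$ with marginal law $\pi$. In place of convexity, we assume the gradient domination inequality $\|\nabla F\|^2\ge\alpha F^{2\beta}$ near the initial point, where $\beta\in[1/2,1)$. The endpoint $\beta=1/2$ is the Polyak–Łojasiewicz (PL) condition. The gradient noise has $L^p$ norm of order $\sqrt F$, for some $p\ge2$.

Anonymous (2026) proved last-iterate convergence in this model for ϕ-mixing streams, using either subsampling or mini-batches. For $\beta>1/2$, that analysis controls the variance with square-summable step sizes and the conditional bias with growing gaps or batches. The two costs multiply: small steps require many updates, and every update must wait for the stream to mix.

We show that only the larger of the two costs has to be paid, and that no online first-order method can pay less. To illustrate, let $q=2\beta-1>0$, let the mixing coefficients be of order $k^{-a}$, and put $\nu=2a(1-1/p)$. The costs of reaching loss $\epsilon$ have the following orders.

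| Cost | Guarantee of Anonymous (2026), at best | This paper, upper and lower bound |
|---|---|---|
| Observations, $\nu>1$ | $\epsilon^{-q(2+1/\nu)}$ | $\epsilon^{-2q}$ |
| Observations, $\nu=1$, $p>2$ | $\epsilon^{-3q}$ | $\epsilon^{-2q}\log^{2-2/p}(1/\epsilon)$ |
| Observations, $\nu<1$ | $\epsilon^{-q(2+1/\nu)}$ | $\epsilon^{-q(1+1/\nu)}$ |
| Updates | $\epsilon^{-2q}$ | $\epsilon^{-q}$ |
| Gradient evaluations | $\epsilon^{-2q}$ | $\epsilon^{-2q}$ |

In particular, dependence does not change the order of any cost when $\nu>1$. For $p>2$, this range includes streams whose mixing coefficients are not summable.

### 1.1 Our contributions

1. We prove that constant-step SGD with subsampled mini-batches converges at the rate of exact gradient descent, for every mixing profile and every $\beta\in[1/2,1)$ (Theorem 3.1). The confinement probability is explicit, and no loss barrier near the boundary is assumed. Theorem 3.2 extends the result to single-sample SGD.
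2. We prove a lower bound for every mixing profile (Theorem 4.1). For $p>2$, the two bounds identify the minimax observation complexity through one explicit function of the profile (Theorem 4.2).

### 1.2 Related work

**Local convergence under gradient domination.** Chatterjee (2022) gives a local convergence criterion for gradient descent. An & Lu (2025) treat SGD under a loss barrier, which Anonymous (2026) also assumes. Fatkhullin et al. (2022) and Weissmann et al. (2025) obtain rates with unbiased gradients. Our confinement proof follows the Łojasiewicz finite-length idea; see Tadić (2015) and Dereich & Kassing (2024) for stochastic versions.

**Dependent observations.** We use the mixing coefficient of Agarwal & Duchi (2013), under which Ma et al. (2022) compare sampling rules for convex problems. Even (2023) and Beznosikov et al. (2023) give upper and lower bounds for Markovian sampling. Kar et al. (2026) and Sarkar et al. (2026) analyze SGD under the PL condition with Markovian noise and Lipschitz sample gradients. The latter also show that linear dependence on the mixing time is optimal. These lower bounds involve a single mixing or hitting time, whereas ours depends on the whole profile and on $p$.

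**Oracle lower bounds.** Yue et al. (2023) settle the deterministic PL case. Masiha et al. (2026) treat general exponents, with exact gradients or with unbiased noise of bounded variance. We borrow the chain principle of Carmon et al. (2020) and the idea, due to Arjevani et al. (2023), of placing the noise on the next undiscovered link. Related ways of hiding a link appear in Peng et al. (2026) and Zhang et al. (2026). Our lower bounds on updates and gradient evaluations involve no dependence and are analogues of these results. The main new bound concerns observations, and it uses a stream that repeats a random amount of its own past.

**Maximal inequalities.** Lemma 2.4 combines a mixingale decomposition (McLeish, 1975; see also Peligrad & Utev, 2005) with the quantile method of Rio (1993) and Dedecker & Doukhan (2003). Classical mixingale estimates already give the correct power of the batch size when $\nu\ne1$. The quantile step is what matches our lower bound for arbitrary profiles.

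## 2 PRELIMINARIES

**Notation.** We write $q=2\beta-1\in[0,1)$, $p'=p/(p-1)$, $\mathcal G_n=\sigma(\xi_1,\dots,\xi_n)$, and $e(\theta,z)=\nabla f(\theta;z)-\nabla F(\theta)$. The data take values in a standard Borel space, and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Assumption 2.1.** *Let $\mathcal U$ be the closed ball of radius $\rho$ about the deterministic point $\theta_0$. On $\mathcal U$, the gradient of $F\ge0$ is $L$-Lipschitz and*
$$\alpha F^{2\beta}\le\|\nabla F\|^2\le 2LF .$$
*Moreover, $F(\theta_0)\le\Delta$, where $\Delta>0$ and $\alpha\Delta^q\le2L$.*

The last inequality is automatic for $\Delta=F(\theta_0)>0$. Assumption 2.1 of Anonymous (2026) implies ours for small initial loss. In their notation, take $L=\max\{C_L,\overline C/d_1\}$, so that their Lemma 2.2 applies, and $\rho=\min\{d_0,l_0/(2\overline C)\}$. If $F(\theta_0)<l_0/2$, our ball lies in their set $\mathcal U_0$.

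### 2.1 Dependence of the stream

**Definition 2.2.** *A mixing profile is a non-increasing sequence with $\phi(0)=1$ and $\phi(k)\to0$. A stationary stream has profile $\phi$ if, almost surely,*
$$d_{\rm TV}\big(\mathbb P(\xi_{n+k}\in\cdot\mid\mathcal G_n),\pi\big)\le\phi(k)\qquad(n\ge0,\ k\ge1).$$

Up to a factor of two, this is the coefficient in Anonymous (2026). It concerns one future observation, not the entire future. Throughout, the stream has profile $\phi$.

We read the profile as the tail of a random *memory length* $R\in\{1,2,\dots\}$, defined by $\mathbb P(R>k)=\phi(k)$. Put $Z_n=\sqrt{\min\{R/n,1\}}$ and
$$v(n)=\|Z_n\|_{p'}^2\ \asymp\ \frac1n\Big(\sum_{k=0}^{n-1}(k+1)^{p'/2-1}\phi(k)\Big)^{2/p'}. \tag{1}$$
This function takes the place of the variance factor $1/n$ for independent data. The upper bounds use
$$V(n)=v(n)\quad(p>2),\qquad V(n)=\Big(\int_0^\infty\sqrt{\mathbb P(Z_n>s)}\,ds\Big)^2\quad(p=2).$$
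Both functions are non-increasing and tend to zero, and $1/n\le v(n)\le V(n)$. For $p=2$, splitting the integral at $n^{-1/2}$ and applying Cauchy–Schwarz gives $V(n)\le(2+\log n)v(n)$. We denote the inverses by
$$b(x)=\min\{n\ge1:v(n)\le x\},\qquad \bar b(x)=\min\{n\ge1:V(n)\le x\}.$$

### 2.2 Stochastic gradient errors

**Assumption 2.3.** *Fix $p\in[2,\infty)$ and $\sigma>0$. For $\theta\in\mathcal U$, we have $\int e(\theta,z)\,\pi(dz)=0$. For all $i>n\ge0$ and every $\mathcal G_n$-measurable $\theta\in\mathcal U$,*
$$\mathbb E\big[\|e(\theta,\xi_i)\|^p\mid\mathcal G_n\big]+\int\|e(\theta,z)\|^p\,\pi(dz)\le(\sigma F(\theta))^{p/2}.$$

The upper bounds need this inequality only at the current iterate, conditionally on the observations already used. That is Assumption 2.5 of Anonymous (2026), with their $\sigma K_p$ renamed $\sigma$.

The following lemma bounds bias and fluctuation together. Let $A_2=18$ and $A_p=18p/(p-2)$ for $p>2$.

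**Lemma 2.4.** *Let $\zeta_1,\dots,\zeta_n$ be adapted to $(\mathcal H_i)_{i=0}^n$, with $d_{\rm TV}(\mathbb P(\zeta_i\in\cdot\mid\mathcal H_{i-k}),\pi)\le\phi(k)$ for $0\le k\le i$. Let $h$ be an $\mathcal H_0$-measurable random function with values in $\mathbb R^d$. Suppose that $\pi(h)=0$ and $\mathbb E[\|h(\zeta_i)\|^p\mid\mathcal H_0]+\pi(\|h\|^p)\le1$ for all $i$. Then*
$$\mathbb E\Big[\max_{k\le n}\Big\|\frac1n\sum_{i\le k}h(\zeta_i)\Big\|^2\ \Big|\ \mathcal H_0\Big]\le A_p^2V(n).$$

The proof is in Appendix A.

## 3 LAST-ITERATE CONVERGENCE

Set $\eta=1/(4L)$ and $\Delta_0=\Delta$, and define
$$a_t=\frac{\alpha\Delta_t^q}{24L},\qquad \Delta_{t+1}=(1-a_t)\Delta_t,\qquad x_t=\frac{\alpha\Delta_t^q}{32A_p^2\sigma}.$$
Since $a_t\le1/12$, we have $1+qa_t\le(1-a_t)^{-q}\le1+2qa_t$. Therefore
$$\Delta_t=\Delta\Big(1-\frac{\alpha}{24L}\Big)^t\quad(q=0),\qquad \Delta_t\le\Big(\Delta^{-q}+\frac{q\alpha t}{24L}\Big)^{-1/q}\quad(q>0), \tag{2}$$
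and $\Delta_t\asymp t^{-1/q}$ in the second case.

### 3.1 Subsampled mini-batches

Given gaps $r_t$ and batch sizes $B_t$, let $N_t=\sum_{s<t}r_sB_s$ and
$$\theta_{t+1}=\theta_t-\frac{\eta}{B_t}\sum_{i=1}^{B_t}\nabla f(\theta_t;\xi_{N_t+ir_t}). \tag{3}$$
Call a deterministic schedule *admissible* if $1/B_t\le x_t$ and $V(r_tB_t)\le x_t$. Consecutive batches with $r_t=1$ and $B_t=\bar b(x_t)$ are admissible. So is the schedule
$$B_t=\lceil1/x_t\rceil,\qquad r_t=\lceil\bar b(x_t)/B_t\rceil, \tag{4}$$
for which $r_tB_t\le2\bar b(x_t)$. Both schedules are constant in the PL case.

Let $\Omega_t$ be the event that all iterates up to $\theta_t$ lie in $\mathcal U$, and let $\Omega_\infty=\bigcap_t\Omega_t$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.3, every admissible schedule satisfies*
$$\mathbb E[F(\theta_t)\mathbb 1_{\Omega_t}]\le\Delta_t,\qquad \mathbb P(\Omega_\infty^c)\le\frac{12\Delta^{1-\beta}}{(1-\beta)\sqrt\alpha\,\rho}.$$
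*Almost surely on $\Omega_\infty$, we have $F(\theta_t)=O(\Delta_t\log^2(1/\Delta_t))$, and the iterates converge to a point $\theta_*$ with $F(\theta_*)=0$. Moreover,*
$$\mathbb E[\|\theta_t-\theta_*\|\mathbb 1_{\Omega_\infty}]\le\frac{12\Delta_t^{1-\beta}}{(1-\beta)\sqrt\alpha}.$$

We compare this with Anonymous (2026) when $\phi(k)\asymp k^{-a}$. For $q>0$, their Theorems 3.3 and 3.6 certify loss $\epsilon$ only once $\sum\eta_t\gtrsim\epsilon^{-q}$. Their hypotheses imply $\sum\eta_t^2<\infty$ and $\sum\eta_tn_t^{-\nu}<\infty$, where $n_t$ is the gap or the batch size. Hölder's inequality gives
$$\Big(\sum\eta_t\Big)^{1+2\nu}\le\Big(\sum\eta_t^2\Big)^{\nu}\Big(\sum\eta_tn_t^{-\nu}\Big)\Big(\sum n_t\Big)^{\nu}.$$
Their guarantee thus needs at least order $\epsilon^{-q(2+1/\nu)}$ observations. By Cauchy–Schwarz, it also needs at least order $\epsilon^{-2q}$ updates.

For $q=0$, their Theorem 3.2 requires $\alpha\ge3\sigma/2$. When $\nu<1$ and $\sigma/\alpha$ is large, their Theorem 3.5 requires batches of order $(\sigma/\alpha)^{2/\nu}$. Theorem 3.1 reduces this to $(\sigma/\alpha)^{1/\nu}$.

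### 3.2 Single-sample SGD

Take $r_t=1$ and $B_t=\bar b(x_t)$, but now update after every observation:
$$\vartheta_i=\vartheta_{i-1}-\frac{\eta}{B_t}\nabla f(\vartheta_{i-1};\xi_i)\quad(N_t<i\le N_{t+1}),\qquad \vartheta_0=\theta_0. \tag{5}$$
Write $\theta_t=\vartheta_{N_t}$, and let $\Omega_t$ require $\vartheta_i\in\mathcal U$ for all $i\le N_t$.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.3 hold and every $\nabla f(\cdot;z)$ is $L$-Lipschitz on $\mathcal U$. Then all conclusions of Theorem 3.1 hold for (5). The whole sequence $\vartheta_i$ converges almost surely on $\Omega_\infty$, and*
$$\mathbb E\Big[\max_{N_t\le i\le N_{t+1}}F(\vartheta_i)\,\mathbb 1_{\Omega_{t+1}}\Big]\le3\Delta_t.$$

For example, let $q>0$, $\nu\ne1$, and $\bar\nu=\min\{\nu,1\}$. The $i$-th step size is then of order $i^{-1/(1+\bar\nu)}$, and the localized expected loss is $O(i^{-\bar\nu/(q(1+\bar\nu))})$. Both theorems are proved in Appendix B.

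## 4 MATCHING LOWER BOUNDS

An *online algorithm* may be randomized, and it knows all the parameters above. At time $i$, it sees $\xi_i$ and may query the value and gradient of $f(\cdot;\xi_i)$ at adaptively chosen points of $\mathbb R^d$. It may store every answer, but it cannot query an earlier observation again. Its total number of queries is bounded by an arbitrary $K$ that does not depend on $d$. A *round* is a group of consecutive queries whose points are chosen before any of their answers is seen. Each update of (3) is one round.

An *instance* is a loss and a stream with profile $\phi$, in any dimension, that satisfy Assumptions 2.1 and 2.3. Put
$$\mu=\alpha\epsilon^q,\qquad T_\epsilon=\begin{cases}L/\mu,&q>0,\\ (L/\alpha)\log(\Delta/\epsilon),&q=0.\end{cases}$$

**Theorem 4.1.** *There are absolute constants $c,c_0,C_0>0$ such that the following holds for every profile, every $p\ge2$, and every $\beta\in[1/2,1)$. Suppose*
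$$\alpha(\Delta+L\rho^2)^q\le c_0L,\qquad \epsilon\le\Delta/8,\qquad C_0\mu<\sigma. \tag{6}$$
*Consider an online algorithm that obeys at least one of these budgets:*

- *(a) fewer than $c\,T_\epsilon\, b(C_0\mu/\sigma)$ observations;*
- *(b) fewer than $c\,T_\epsilon\,\sigma/\mu$ queries;*
- *(c) fewer than $c\,T_\epsilon$ rounds.*

*Then, on some instance, its output $\hat\theta$ satisfies $F(\hat\theta)>\epsilon$ with probability at least $0.99$.*

The proof is in Appendix C. The hard objectives are coercive, globally smooth, and gradient dominated on the whole set $\{F\le2\Delta+L\rho^2\}$. They therefore also satisfy the barrier assumption of Anonymous (2026), with nested sublevel sets.

Let $N^*(\epsilon)$ be the least number of observations with which some online algorithm achieves $\mathbb P(F(\hat\theta)\le\epsilon)\ge1/2$ on every instance.

**Theorem 4.2 (minimax complexity).** *Assume (6) and $48\Delta^{1-\beta}\le(1-\beta)\sqrt\alpha\,\rho$. With constants that depend only on $p$ and $\beta$,*
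$$c\,T_\epsilon\,b(C\mu/\sigma)\ \le\ N^*(\epsilon)\ \le\ C\,T_\epsilon\,\bar b(c\mu/\sigma),$$
*where $\bar b=b$ for $p>2$. The last iterate of (3)–(4) attains the upper bound with $O(T_\epsilon\sigma/\mu)$ gradient evaluations and $O(T_\epsilon)$ updates. Both of these orders are optimal.*

*Proof.* Stop at the first $T$ with $\Delta_T\le\epsilon/4$. By (2), $T\le CT_\epsilon$. For $t<T$, we have $x_t\ge\mu/(128A_p^2\sigma)$, so (4) gives the stated costs. Theorem 3.1 and Markov's inequality bound the failure probability by $1/4+1/4$. The lower bounds are Theorem 4.1. ∎

For $q>0$, the hypotheses hold once $\rho$, then $\Delta$, and then $\epsilon$ are small enough. If $\phi(k)\asymp k^{-a}$, then (1) gives
$$v(n)\asymp\begin{cases}n^{-1},&\nu>1,\\ n^{-1}\log^{2-2/p}n,&\nu=1,\\ n^{-\nu},&\nu<1.\end{cases}$$
For $p=2$, we have $V(n)\asymp n^{-1}\big(\sum_{k<n}\sqrt{\phi(k)/(k+1)}\big)^2$. This has the order of $v(n)$ unless $\nu=1$, in which case it has one more logarithm. Inverting these relations yields the table in the introduction.

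For $\phi(k)=e^{-k/\tau}$ with $\tau\ge1$, both $v(n)$ and $V(n)$ have order $\min\{1,\tau/n\}$. Hence $N^*(\epsilon)\asymp\tau T_\epsilon\sigma/\mu$ for every $p\ge2$, once $\sigma/\mu$ is large.

## 5 CONCLUSION

For $p>2$, the function $v$ in (1) determines the observation cost of dependence under local gradient domination and loss-dependent noise. Subsampled mini-batch SGD attains this cost with the same order of computation as for independent data. Closing the logarithmic gap between $v$ and $V$ at $p=2$ remains open. Our lower bound uses high dimension and the one-observation mixing coefficient. It does not cover the replay of old observations or the smaller class with $L$-Lipschitz sample gradients.

## A PROOF OF LEMMA 2.4

All expectations and norms involving the $\zeta_i$ are conditional on $\mathcal H_0$. Write $X_i=h(\zeta_i)$, $Y=\|h\|$, and $E_l=\mathbb E[\,\cdot\mid\mathcal H_{\max(l,0)}]$.

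**Bias.** Let $P$ be the law of $\zeta_i$ given $\mathcal H_0$. The measure $|P-\pi|$ has mass at most $2\phi(i)$ and is dominated by $P+\pi$. By Hölder's inequality,
$$\|E_0X_i\|\le\int Y\,d|P-\pi|\le2\phi(i)^{1/p'}.$$
Since $\phi(i)\le\mathbb P(Z_n\ge\sqrt{i/n})$, Markov's inequality gives $\phi(i)^{1/p'}\le\sqrt{nv(n)/i}$. Thus
$$\frac1n\sum_{i\le n}\|E_0X_i\|\le4\sqrt{v(n)}. \tag{7}$$

**Dyadic decomposition.** We have
$$X_i-E_0X_i=\sum_{j\ge0:\,2^j\le n}D_{i,j},\qquad D_{i,j}=E_{i-2^j+1}X_i-E_{i-2^{j+1}+1}X_i .$$
Here $D_{i,j}=0$ for $i<2^j$, and $\|D_{i,j}\|_2\le\|E_{i-2^j+1}X_i\|_2$.

For fixed $j$, the $D_{i,j}$ are martingale differences along each residue class of $i$ modulo $2^j$. Apply Doob's inequality within each class and Cauchy–Schwarz across the classes. Summing over $j$ gives
$$\Big\|\max_{k\le n}\Big\|\frac1n\sum_{i\le k}(X_i-E_0X_i)\Big\|\Big\|_2\le2\sum_{2^j\le n}\sqrt{2^j/n}\;d_j, \tag{8}$$
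where $d_j^2=\frac1n\sum_{i=2^j}^n\|E_{i-2^j+1}X_i\|_2^2$.

Let $\phi_j=\phi(2^j-1)=\mathbb P(R\ge2^j)$, and let $P_{i,j}$ be the law of $\zeta_i$ given $\mathcal H_{i-2^j+1}$. Then
$$\|E_{i-2^j+1}X_i\|\le\int Y\,d|P_{i,j}-\pi|, \tag{9}$$
and the measure on the right has mass at most $2\phi_j$.

**The case $p=2$.** Cauchy–Schwarz in (9) gives $d_j\le\sqrt{2\phi_j}$. On the interval $[\sqrt{2^{j-1}/n},\sqrt{2^j/n})$, we have $\mathbb P(Z_n>s)\ge\phi_j$. These intervals are disjoint, and the $j$-th has length at least $\frac27\sqrt{2^j/n}$. So (8) is at most $7\sqrt{2V(n)}$. Adding (7) proves the claim.

**The case $p>2$.** Define
$$G(y)=\pi(Y>y)+\frac1n\sum_{i\le n}\mathbb P(\|X_i\|>y),$$
$$Q(w)=\int_0^\infty\mathbb 1_{\{G(y)>w\}}\,dy,\qquad \widetilde Q(w)=\int_0^1Q(ws^2)\,ds .$$
The moment assumption gives $\int_0^\infty Q^p=\int_0^\infty py^{p-1}G(y)\,dy\le1$. By Minkowski's inequality,
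$$\|\widetilde Q\|_{L^p(0,\infty)}\le\int_0^1s^{-2/p}\,ds=\frac p{p-2}.$$
Also, $\widetilde Q$ is non-increasing, and by Fubini's theorem $\widetilde Q(w)=\int_0^\infty\min\{1,\sqrt{G(y)/w}\}\,dy$.

The right side of (9) is at most $2\int_0^\infty\min\{\phi_j,(P_{i,j}+\pi)(Y>y)\}\,dy$. Take the $L^2$ norm jointly over the sample space and the index $i$, with weight $1/n$. Minkowski's inequality and the bound $\min\{\phi_j,x\}^2\le\min\{\phi_j^2,\phi_jx\}$ yield
$$d_j\le2\int_0^\infty\min\Big\{\phi_j,\sqrt{\phi_jG(y)}\Big\}\,dy\le2\int_0^{\phi_j}\widetilde Q(w)\,dw .$$

Realize $R$ on $(0,1)$ as $R(w)=\#\{k\ge0:\phi(k)>w\}$. Then $w<\phi_j$ exactly when $R(w)\ge2^j$. Summing a geometric series and using Hölder's inequality, we bound (8) by
$$4\int_0^1\widetilde Q(w)\sum_{2^j\le R(w)\wedge n}\sqrt{2^j/n}\;dw\le14\int_0^1\widetilde Q\,Z_n\,dw\le\frac{14p}{p-2}\sqrt{v(n)}.$$
Adding (7) completes the proof. ∎

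## B PROOFS OF THEOREMS 3.1 AND 3.2

Let $\mathbb E_t$ denote expectation given the observations used to compute $\theta_t$. Write $F_t=F(\theta_t)$, $\nabla_t=\nabla F(\theta_t)$, and $Y_t=F_t\mathbb 1_{\Omega_t}$.

**Noise within a block.** Put
$$M_t=\max_{k\le B_t}\Big\|\frac1{B_t}\sum_{i\le k}e(\theta_t,\xi_{N_t+ir_t})\Big\|.$$
A stream subsampled with gap $r$ has profile $k\mapsto\phi(rk)$, whose memory length is $\lceil R/r\rceil$. The mixing bound persists under conditioning on fewer observations, by convexity of $d_{\rm TV}$. Since
$$\sqrt{\min\{\lceil R/r\rceil/B,1\}}\le B^{-1/2}+Z_{rB},$$
the value at $B$ of the function $V$ for this profile is at most $(B^{-1/2}+\sqrt{V(rB)})^2$. Lemma 2.4 and admissibility now give, on $\Omega_t$,
$$\mathbb E_tM_t^2\le4A_p^2\sigma x_tF_t=3La_tF_t. \tag{10}$$

**Descent over a block.** Define $G_t=(\theta_t-\theta_{t+1})/\eta$. On $\Omega_t$, let $D_t$ be the largest distance from $\theta_t$ to an iterate of block $t$, counting iterates up to and including the first exit from $\mathcal U$. For both algorithms,
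$$D_t\le\frac{\|\nabla_t\|+M_t}{3L}\ \text{ on }\Omega_t,\qquad \|G_t-\nabla_t\|\le\tfrac13\|\nabla_t\|+\tfrac43M_t\ \text{ on }\Omega_{t+1}. \tag{11}$$
For (3), this follows from $\|G_t-\nabla_t\|\le M_t$. For (5), compare each sample gradient with its value at $\theta_t$. This gives $D_t\le\eta(\|\nabla_t\|+M_t+LD_t)$ and, on $\Omega_{t+1}$, $\|G_t-\nabla_t\|\le M_t+LD_t$. These imply (11) because $\eta L=1/4$.

By convexity of the square, (11) gives $\|G_t-\nabla_t\|^2\le\frac13\|\nabla_t\|^2+\frac83M_t^2$. On $\Omega_{t+1}$, smoothness on the ball therefore yields
$$F_{t+1}\le F_t-\frac\eta2\|\nabla_t\|^2+\frac\eta2\|G_t-\nabla_t\|^2\le F_t-\frac{\|\nabla_t\|^2}{12L}+\frac{M_t^2}{3L}.$$
The last expression is non-negative on all of $\Omega_t$, since $\|\nabla_t\|^2\le2LF_t$. By (10),
$$\mathbb E_tY_{t+1}\le(1+a_t)Y_t-\frac{\|\nabla_t\|^2}{12L}\mathbb 1_{\Omega_t}. \tag{12}$$

**Loss bounds.** Let $y_t=\mathbb EY_t$ and $g_t=\mathbb E[\|\nabla_t\|^2\mathbb 1_{\Omega_t}]$. Jensen's inequality gives $g_t\ge\alpha y_t^{1+q}$. The map $y\mapsto y-\alpha y^{1+q}/(12L)$ is increasing on $[0,\Delta]$. Hence $y_t\le\Delta_t$ implies
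$$y_{t+1}\le(1+a_t-2a_t)\Delta_t=\Delta_{t+1},$$
and the expectation bound follows by induction.

By (12), the process $Y_t+\mathbb E_t\sum_{s\ge t}a_sY_s$ is a non-negative supermartingale. Its mean at time $t$ is at most $2\Delta_t$, because $a_s\Delta_s=\Delta_s-\Delta_{s+1}$. The maximal inequality gives
$$\mathbb P\Big(\sup_{s\ge t}Y_s\ge\lambda\Delta_t\Big)\le2/\lambda .$$
Use this with $\lambda=k^2$ at the first $t$ such that $\Delta_t\le2^{-k}$. The Borel–Cantelli lemma then gives the almost sure rate.

**Length of the path.** Put $w_t=\sqrt\alpha\,\Delta_t^\beta$, so that $w_t^2=24L(\Delta_t-\Delta_{t+1})$. Comparison with an integral shows that
$$I_t:=\sum_{s\ge t}\frac{\Delta_s-\Delta_{s+1}}{w_s}\le\frac{\Delta_t^{1-\beta}}{(1-\beta)\sqrt\alpha},\qquad\text{and}\qquad \sum_{s\ge t}w_s=24LI_t.$$
Since $1/w_s$ increases and $0\le y_s\le\Delta_s$, summation by parts gives
$$\sum_{s=t}^T\frac{y_s-y_{s+1}}{w_s}\le\frac{\Delta_t}{w_t}+\sum_{s=t+1}^T\Delta_s\Big(\frac1{w_s}-\frac1{w_{s-1}}\Big)\le I_t+\frac{\Delta_T}{w_T}.$$
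The last term tends to zero because $\beta<1$. From (12), we have $g_s\le12L(y_s-y_{s+1}+a_s\Delta_s)$. Thus $\sum_{s\ge t}g_s/w_s\le24LI_t$. Using (10) and (11),
$$\sum_{s\ge t}\mathbb E[D_s\mathbb 1_{\Omega_s}]\le\frac1{3L}\sum_{s\ge t}\Big(\sqrt{g_s}+\frac{w_s}{\sqrt8}\Big)\le\frac1{3L}\sum_{s\ge t}\Big(\frac{g_s}{2w_s}+w_s\Big)\le12I_t. \tag{13}$$

An exit from $\mathcal U$ forces $\sum_sD_s\mathbb 1_{\Omega_s}>\rho$, so Markov's inequality gives the confinement bound. On $\Omega_\infty$, the sum $\sum_sD_s$ is almost surely finite, and all iterates converge to one point $\theta_*$. This point has zero loss by continuity, and (13) bounds $\mathbb E[\|\theta_t-\theta_*\|\mathbb 1_{\Omega_\infty}]$.

Finally, on $\Omega_{t+1}$, every iterate of block $t$ in (5) has loss at most
$$F_t+\sqrt{2LF_t}\,D_t+\tfrac L2D_t^2\le2F_t+LD_t^2\le\tfrac{22}9F_t+\tfrac{2}{9L}M_t^2 .$$
By (10), the expectation of the right side on $\Omega_t$ is at most $3\Delta_t$. ∎

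## C PROOF OF THEOREM 4.1

The objective is a chain of hidden vectors that must be found in order. The stream gives unbiased estimates of these vectors, but any $m$ consecutive observations reveal at most half of the coordinates.

The positive integers $m,n,S$ are chosen in Section C.4, and $D$ is a large multiple of $4m$. The letter $C$ denotes absolute constants.

### C.1 A stream that repeats its past

Let $(R_i)_{i\in\mathbb Z}$ be independent copies of $R\wedge m$. Independently of them, let $(J_i)_{i\in\mathbb Z}$ be independent and uniform on $\{1,\dots,4m\}$. Define the stationary stream
$$\xi_i=(R_i,\mathcal A_i),\qquad \mathcal A_i=\{J_{i-R_i+1},\dots,J_i\}.$$

This stream has profile $\phi$. To see this, replace the labels $J_l$, $l\le i$, by independent copies. The resulting version of $\xi_{i+k}$ has law $\pi$ and is independent of $\mathcal G_i$. It equals $\xi_{i+k}$ unless $R_{i+k}>k$, an event of conditional probability at most $\phi(k)$.

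Split the coordinates of $\mathbb R^D$ into $4m$ equal *pieces*. For $u\in\{\pm D^{-1/2}\}^D$, let $u|_{\mathcal A}$ agree with $u$ on the pieces in $\mathcal A$ and vanish elsewhere. Given $R_i=r\le m$, a fixed piece belongs to $\mathcal A_i$ with probability
$$\omega(r)=1-\Big(1-\frac1{4m}\Big)^r\ge\frac r{8m}.$$
Hence
$$\hat u(r,\mathcal A)=\frac{r^{p'/2-1}\,u|_{\mathcal A}}{\mathbb E[R_1^{p'/2-1}\omega(R_1)]}$$
has mean $u$ under $\pi$.

Let $\Theta=\mathbb ER_1^{p'/2}=(mv(m))^{p'/2}$. The denominator is at least $\Theta/(8m)$, and $\|u|_{\mathcal A}\|^2\le r/(4m)$. Since $p(p'-1)=p'$ and $v(m)\le1$, we obtain
$$\|\hat u(r,\mathcal A)-u\|\le W(r):=1+\frac{4\sqrt m\,r^{(p'-1)/2}}{\Theta},\qquad \|W(R_1)\|_p\le\frac5{\sqrt{v(m)}}. \tag{14}$$

### C.2 A gradient-dominated chain

Fix a smooth non-increasing function $\gamma$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/8,\infty)$. Fix also a smooth concave function $\varsigma$ with $\varsigma(r)=r$ on $[0,2]$ that is constant on $[3,\infty)$. The map $s(x)=\varsigma(\|x\|)x/\|x\|$, with $s(0)=0$, satisfies $\|s(x)\|\le\min\{\|x\|,3\}$. Its Jacobian $s'$ is symmetric, has norm at most $1$, and is Lipschitz with an absolute constant.

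The chain has $S$ *stages*, each consisting of $2n$ consecutive *links*. A link $j$ in stage $k\in\{0,\dots,S-1\}$ has weight $\lambda_j=2^{-k/2}$ and a hidden vector $u_j\in\{\pm D^{-1/2}\}^D$. Write $\theta=(\lambda_jx_j)_{j\le2nS}$ with $x_j\in\mathbb R^D$. Set $\Gamma_0=1$ and
$$\Gamma_j=\gamma(\|x_j-u_j\|^2),\qquad P_j=\|x_j\|^2+1-2\langle u_j,s(x_j)\rangle,\qquad Q_j=7+2\langle u_j,s(x_j)\rangle .$$
Then $1\le Q_j\le13$ and $(\|x_j\|-1)^2\le P_j\le(\|x_j\|+1)^2$. When $\|x_j\|\le2$, we have $P_j=\|x_j-u_j\|^2$. In particular,
$$\Gamma_j<1\quad\Longrightarrow\quad P_j\ge1/16. \tag{15}$$
Define
$$H(\theta)=\sum_j\lambda_j^2\big(P_j+(1-\Gamma_{j-1})Q_j\big)=\sum_j\lambda_j^2\big(\|x_j\|^2+8-\Gamma_{j-1}Q_j\big).$$
This function is non-negative and coercive, it vanishes when every $x_j=u_j$, and $H(0)\le32n$.

**Lemma C.1.** *The gradient of $H$ is $\ell$-Lipschitz for an absolute constant $\ell\ge1$. Everywhere,*
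$$H\le1800\,n\|\nabla H\|^2\qquad\text{and}\qquad H\le\tfrac94\|\nabla H\|^2+48n .$$

*Proof.* The Hessian in $\theta$ is block tridiagonal. Its blocks are bounded by an absolute constant, because $\lambda_{j+1}\le\lambda_j$ and the functions $\Gamma_j,Q_j$ are bounded together with their first two derivatives in $x_j$. This proves smoothness.

The $j$-th block of the gradient is
$$\nabla_jH=\lambda_j\big[2x_j-2\Gamma_{j-1}s'(x_j)u_j+\kappa_j(x_j-u_j)\big],$$
where $\kappa_j=2(\lambda_{j+1}/\lambda_j)^2Q_{j+1}|\gamma'(\|x_j-u_j\|^2)|\ge0$, and $\kappa_j=0$ for the last link.

If $\|x_j\|\ge2$, then $\kappa_j=0$ and
$$\|\nabla_jH\|/\lambda_j\ge2\|x_j\|-2\ge\max\{\|x_j\|,\tfrac23\sqrt{P_j}\}.$$
If $\|x_j\|\le2$ and $\Gamma_{j-1}=1$, then $\nabla_jH=\lambda_j(2+\kappa_j)(x_j-u_j)$. So the $j$-th summand of $H$ is always at most $\|\nabla_jH\|^2+12\lambda_j^2$, and it is at most $\frac94\|\nabla_jH\|^2$ when $\Gamma_{j-1}=1$.

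If every $\Gamma_j$ equals $1$, we are done. Otherwise, let $j_*$ be the first index with $\Gamma_{j_*}<1$. Since $\sum_{j\ge j_*}\lambda_j^2\le4n\lambda_{j_*}^2$,
$$H\le\tfrac94\|\nabla H\|^2+48n\lambda_{j_*}^2 .$$
By (15) and $\Gamma_{j_*-1}=1$, we have $\lambda_{j_*}^2\le\min\{1,36\|\nabla H\|^2\}$. Both inequalities follow. ∎

### C.3 The sample losses

Call the first $n$ links of each stage *noisy*. Let $\Pi_j$ be the product of $1-\Gamma_k$ over the links $k\ge j$ in the stage of $j$. Define
$$h(\theta;z)=H(\theta)-2\sum_{j\text{ noisy}}\lambda_j^2\,\Gamma_{j-1}\Pi_j\,\langle\hat u_j(z)-u_j,\,s(x_j)\rangle .$$
The mean of $h(\theta;\cdot)$ under $\pi$ is $H(\theta)$. Since $\pi$ has finite support, the same holds for the gradients.

**Lemma C.2.** *For $z=(r,\mathcal A)$ and all $\theta$,*
$$\|\nabla h(\theta;z)-\nabla H(\theta)\|^2\le CW(r)^2H(\theta)/n .$$

*Proof.* Fix a stage of weight $\lambda$ and number its links $1,\dots,2n$, so that $\Gamma_0$ now denotes the preceding gate. The stage contributes $-\lambda^2E$ to $h-H$, where
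$$E=\sum_{j=1}^nc_j\Gamma_{j-1}\Pi_j,\qquad c_j=2\langle\hat u_j-u_j,s(x_j)\rangle .$$
By (14), $|c_j|\le6W$ and $\|\nabla c_j\|\le2W$. Put $c_j=0$ for $j>n$, $\Pi_{2n+1}=1$, and $\Pi_0=(1-\Gamma_0)\Pi_1$. The identity $\Gamma_k\Pi_{k+1}=\Pi_{k+1}-\Pi_k$ gives
$$\sum_{k=0}^{2n}\Gamma_k\Pi_{k+1}\le1. \tag{16}$$

We differentiate $E$ in the variables $x_k$. By (16), the derivatives of the $c_j$ contribute a vector of norm at most $2W$. For the gates,
$$\frac{\partial E}{\partial\Gamma_k}=\Pi_{k+1}\Big(c_{k+1}-\sum_{j=1}^kc_j\Gamma_{j-1}\prod_{j\le l<k}(1-\Gamma_l)\Big).$$
The weights in the inner sum add up to at most one, by the same telescoping. Hence $|\partial E/\partial\Gamma_k|\le12W\Pi_{k+1}$.

Each $\Gamma_k$ is non-negative and has a Lipschitz gradient, so $\|\nabla\Gamma_k\|^2\le C\Gamma_k$. These gradients lie in orthogonal blocks. By (16), the gates therefore contribute a vector of squared norm at most $CW^2$. Every block involved has weight at least $\lambda$, so
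$$\|\nabla_\theta(\lambda^2E)\|^2\le CW^2\lambda^2 .$$

If $\Gamma_k=1$ for some $k>n$, then $\nabla E=0$, because the common factor $1-\Gamma_k$ vanishes together with its gradient. Otherwise, (15) shows that the contribution $H_{\rm stage}$ of this stage to $H$ is at least $n\lambda^2/16$. In both cases, $\|\nabla_\theta(\lambda^2E)\|^2\le CW^2H_{\rm stage}/n$. Each block enters at most two stages, so summing over the stages proves the lemma. ∎

### C.4 Scaling

Let $c_0=1/(43200\,\ell)$. Put $\Delta'=\Delta$ if $q=0$ and $\Delta'=8\epsilon$ if $q>0$. Choose
$$n=\lfloor c_0L/\mu\rfloor,\qquad S=\lfloor\log_2(\Delta'/\epsilon)\rfloor-2 .$$
By (6), we have $n,S\ge1$, $n\ge c_0L/(2\mu)$, and $nS\ge cT_\epsilon$. Set $\theta_0=0$ and
$$f(\theta;z)=\frac{\Delta'}{32n}\,h\Big(\sqrt{\frac{32nL}{\ell\Delta'}}\;\theta;\ z\Big).$$

**Assumption 2.1.** The objective $F$ is non-negative and globally $L$-smooth, with $F(0)\le\Delta'\le\Delta$. It follows that $\|\nabla F\|^2\le2LF$ everywhere and that $F\le2\Delta+L\rho^2$ on $\mathcal U$. Where $F>0$, Lemma C.1 gives
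$$\frac{\|\nabla F\|^2}{F}=\frac L\ell\cdot\frac{\|\nabla H\|^2}{H}\ge\frac{L}{1800\,\ell n}\ge24\mu .$$
This proves gradient domination everywhere if $q=0$, and on $\{F\le24\epsilon\}$ if $q>0$.

Now let $q>0$ and $24\epsilon\le F\le2\Delta+L\rho^2$. Then $H\ge96n$, so the second inequality of Lemma C.1 and (6) give
$$\frac{\|\nabla F\|^2}{F}\ge\frac{2L}{9\ell}\ge2c_0L\ge\alpha F^q .$$

**Assumption 2.3.** By Lemma C.2, $\|e(\theta,\xi_i)\|^2\le C_1\mu W(R_i)^2F(\theta)$ for an absolute constant $C_1$. The variable $R_i$ is independent of all earlier observations. By (14), Assumption 2.3 holds whenever $v(m)\ge C_0\mu/\sigma$, where $C_0=50C_1$. We take
$$m=b(C_0\mu/\sigma)-1 .$$
Since $v(1)=1>C_0\mu/\sigma$, this choice satisfies $m\ge b(C_0\mu/\sigma)/2\ge1$.

### C.5 The algorithm cannot finish the chain

We work with $h$ and $H$, since the scaling is known. Draw the vectors $u_j$ independently and uniformly. Condition on the stream and on the algorithm's random seed, both of which are independent of these vectors.

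Call a point *$j$-far* if $\|x_k-u_k\|^2>1/8$ for all $k\ge j$. Let $h^{[j]}$ be obtained from $h$ by replacing $\Gamma_k$ with zero for every $k\ge j$. Then $h=h^{[j]}$ in a neighbourhood of each $j$-far point.

If $j$ is noisy, the terms of $h^{[j]}$ with index at least $j$ add up to
$$\lambda_j^2\Big(\|x_j\|^2+8-\Gamma_{j-1}\big(7+2\langle\hat u_j(z),s(x_j)\rangle\big)\Big)+\sum_{k>j}\lambda_k^2(\|x_k\|^2+8).$$
Thus $h^{[j]}(\cdot;(r,\mathcal A))$ depends on the hidden vectors only through $u_1,\dots,u_{j-1}$ and $u_j|_{\mathcal A}$.

**Part (a).** Suppose the algorithm reads at most $nSm$ observations. Divide them into $nS$ epochs of length $m$, and list the noisy links as $j_1<\dots<j_{nS}$. Consider a simulated run in which the queries of epoch $i$ are answered with $h^{[j_i]}$. Treat the output as one more query in the last epoch.

We expose the hidden signs as follows. At the start of epoch $i$, expose every $u_k$ with $k<j_i$. During the epoch, expose a piece of $u_{j_i}$ when an answer needs it. Each choice of what to expose depends only on signs exposed earlier, so the remaining signs stay independent and uniform.

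The observations of one epoch involve at most $2m-1$ labels $J_l$. Hence, throughout epoch $i$, each $u_k$ with $k\ge j_i$ has at least $D/2$ unexposed coordinates.

Fix a query in this epoch and such a $k$. Given the exposed signs, the query point is determined. Each unexposed coordinate contributes at least $1/D$ to $\|x_k-u_k\|^2$ with probability at least $1/2$, independently of the others. By Hoeffding's inequality,
$$\mathbb P\big(\|x_k-u_k\|^2\le1/8\big)\le\mathbb P\big({\rm Bin}(D/2,1/2)\le D/8\big)\le e^{-D/16}.$$
Choose $D$ so that $2nS(K+1)e^{-D/16}\le0.01$. With probability at least $0.99$, every query in every epoch $i$ is then $j_i$-far. On this event, the simulated and real runs coincide, by induction over the queries.

The output is then $j_{nS}$-far, so each of the last $n$ links contributes at least $8\cdot2^{1-S}$ to $H$. Consequently,
$$F(\hat\theta)\ge\Delta'2^{-S-1}\ge2\epsilon. \tag{17}$$
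By averaging, some fixed choice of the hidden vectors gives (17) with probability at least $0.99$. Since $nSm\ge cT_\epsilon\, b(C_0\mu/\sigma)$, this proves (a).

**Part (b).** Use the construction with $R\equiv1$. The stream is then independent, so it has every profile, and the choice of $m$ becomes $m=\lceil\sigma/(C_0\mu)\rceil-1$. Let each epoch consist of $m$ queries. A query exposes at most one piece, so the argument above applies to any algorithm with at most $nSm$ queries. Here $nSm\ge cT_\epsilon\sigma/\mu$.

**Part (c).** Use the noiseless loss $f=F$. Answer round $j$ with $H^{[j]}$, defined in the same way as $h^{[j]}$, which depends only on $u_1,\dots,u_j$. The points of round $j$ depend only on $u_1,\dots,u_{j-1}$, so the same union bound shows that they are $j$-far. After fewer than $nS$ rounds, the output is $nS$-far. The last $n$ links have indices above $nS$, so (17) holds again. ∎
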